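# A round-optimal algorithm for label powerset decomposition without faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, PLP, that identifies the minimal label powersets of an arbitrary multi-label distribution as the connected components of a graph. Gasse, Aussem and Elghazel obtained such a characterization for distributions faithful to a DAG, where one round of parallel independence tests suffices. Gasse and Aussem later removed the assumption with a sequential procedure. We determine how much sequential work is unavoidable. For $n$ labels, PLP performs $(1+o(1))\binom n2$ pairwise tests in $(1+o(1))\log n/\log\log n$ rounds. The number of tests is asymptotically optimal among deterministic pairwise procedures. The number of rounds is optimal, leading constant included, among all procedures with polynomially many tests, even randomized ones that receive exact conditional mutual informations. More generally, a budget of $Q\ge n^2$ tests calls for $(1+o(1))\log n/\log\log Q+O(1)$ rounds.

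## 1. Introduction

In multi-label classification, one predicts binary labels $\mathbf Y=\{Y_1,\dots,Y_n\}$ from features $\mathbf X$. The distribution $p(\mathbf Y\mid\mathbf X)$ has a unique finest factorization over disjoint sets of labels, called minimal label powersets. Once they are known, minimizing the subset $0/1$ loss splits into separate multi-class problems.

Gasse et al. (2014, Theorem 6) characterized these sets when $p$ is faithful to a directed acyclic graph (DAG). Two labels then share a minimal label powerset exactly when they are joined by a path whose inner nodes are labels, or features that are colliders between two labels. Equivalently, one joins $Y_i$ and $Y_j$ when they are dependent given all other variables, and takes connected components. These $\binom n2$ tests can all be run at once.

Without faithfulness this rule fails: if three labels are copies of one fair bit, it finds no edge. Gasse & Aussem (2016) gave a construction valid for every distribution, but its conditioning sets depend on the outcomes of earlier tests.

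This paper shows that such dependence between tests cannot be avoided, and finds its exact asymptotic extent. We obtain a graphical characterization for every distribution that uses asymptotically no more tests than the faithful one and takes $(1+o(1))\log n/\log\log n$ rounds. We then prove a matching lower bound.

Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 reviews earlier work and states the results, whose proofs are collected in the Appendix. Sections 5 and 6 discuss their scope and some open questions.

## 2. Preliminaries

Sets of labels are written $A,B,S,\dots$, and $\log$ is to base 2. The statement $A\perp B\mid Z$ means that $A$ and $B$ are independent given $Z$ **and** $\mathbf X$.

### 2.1. Label powersets

A set $A\subseteq\mathbf Y$ is a *label powerset* if $A\perp\mathbf Y\setminus A\mid\emptyset$. It is *minimal* if it is nonempty and contains no smaller nonempty label powerset. Two facts hold for every distribution (Gasse et al., 2014, Lemmas 8 and 9).

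* Label powersets are closed under intersection. As they are also closed under complement, the minimal ones partition $\mathbf Y$ and are mutually independent given $\mathbf X$.
* If $Y_i\not\perp Y_j\mid Z$ for some $Z\subseteq\mathbf Y\setminus\{Y_i,Y_j\}$, then $Y_i$ and $Y_j$ lie in the same minimal label powerset.

### 2.2. Conditional independence properties

Let $h(S)=H(S\mid\mathbf X)$ denote conditional entropy. For disjoint $A,B,Z$,

$$h(A\cup Z)+h(B\cup Z)-h(Z)-h(A\cup B\cup Z)\ge0,\tag{1}$$

with equality if and only if $A\perp B\mid Z$. Decomposition, Weak Union and Contraction (Pearl, 1988) together give

$$A\perp B\cup D\mid Z\iff A\perp B\mid Z\ \text{ and }\ A\perp D\mid Z\cup B.\tag{2}$$

Iterating (2) on both sides, for disjoint sets $A_i,B_j,Z$,

$$\bigcup_iA_i\perp\bigcup_jB_j\ \Big|\ Z\iff A_i\perp B_j\ \Big|\ Z\cup\bigcup_{i'<i}A_{i'}\cup\bigcup_{j'<j}B_{j'}\quad\text{for all }i,j.\tag{3}$$

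### 2.3. Constraint-based decomposition

A *test* decides, without error, a conditional independence statement between arbitrary sets of labels and features. A *pairwise test* decides a statement $Y_i\perp Y_j\mid Z$. A procedure runs in $r$ *rounds* if it submits $r$ batches of tests, each chosen from the answers to earlier batches. Tests and rounds are counted in the worst case.

By (3), $A\perp B\mid Z$ can be decided in one round by $|A||B|$ pairwise tests. Our algorithm always tests sets in this way.

## 3. The PLP algorithm

The Parallel Label Powerset algorithm (PLP) maintains an undirected graph $\mathcal G$ on $\mathbf Y$, initially empty. Every pairwise test that reports a dependence adds the corresponding edge. We call the connected components of $\mathcal G$ *cells*. By Section 2.1, each cell lies inside a minimal label powerset. A cell is *final* if it is itself a label powerset, in which case it is a minimal one.

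PLP has two subroutines. GROW needs few rounds but repeats its tests in many contexts. MERGE needs more rounds but tests each pair of labels at most once.

### 3.1. Local powerset discovery

GROW takes integers $k\ge2$ and $s\ge1$, and a problem with at most $n$ labels. Put
$$R=\lceil\log_kn\rceil,\qquad M=k^{2s}\lceil\log n\rceil.$$

Given a partition $\mathcal P$ into cells, number the cells $1,2,\dots$. Each prime $\pi$ among the first $M$ primes colors a cell by its number modulo $\pi$. A *context* of $\mathcal P$ is the union of the cells whose color lies in $\{0,\dots,c-1\}\,\triangle\,E$. Here $\pi$ is one of these primes, $0\le c<\pi$, and $E$ is a set of at most $k$ colors.

**Algorithm 1: GROW.** Write $R$ as a sum of $\lceil R/s\rceil$ positive integers, each at most $s$. For each summand $s'$ in turn, run the following *phase*, starting from the current partition $\mathcal P_0$ into cells.

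1. *($s'$ rounds.)* For $t=1,\dots,s'$, test $A\perp B\mid W\setminus(A\cup B)$ for all distinct $A,B\in\mathcal P_{t-1}$ and all contexts $W$ of $\mathcal P_{t-1}$. Call the resulting partition $\mathcal P_t$.
2. *(One round.)* For each $t$, each $T\in\mathcal P_t$ and each prime $\pi$, sort $\mathcal P_{t-1}$ by color. For all $A,B\in\mathcal P_{t-1}$ with $A$ inside $T$ and $B$ outside, test $A\perp B\mid S$. Here $S$ consists of the cells inside $T$ that precede $A$ and the cells outside $T$ that precede $B$. If a dependence is found, keep one dependent triple $(A,B,S)$ as the *witness* of $(t,T,\pi)$.
3. *(One round.)* For each witness $(A,B,S)$ of a triple $(t,T,\pi)$ and each context $W$ of $\mathcal P_{t-1}$, transform $S$ into $W\setminus(A\cup B)$ by adding or removing, one at a time, the cells of $\mathcal P_{t-1}$ on which they differ. Each move passes between two sets $Z$ and $Z\cup D$. For each move, test $A\perp D\mid Z$ and $A\perp D\mid Z\cup B$.

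Step 1 may miss a dependence that is visible only under rare conditioning sets. Steps 2 and 3 exploit such a miss: the dependence must vanish at some move, and that move reveals a further edge.

### 3.2. Parallel Label Powerset (PLP)

MERGE assumes that $\mathbf Y$ has been cut into consecutive *segments*, and that the cells of each segment are mutually independent given $\mathbf X$ and the earlier segments. List the cells as $B_1,\dots,B_N$, segment by segment, and identify a set of indices with the union of its cells.

**Algorithm 2: MERGE.** Start with the segments as intervals of indices, each carrying the empty relation $\prec$. While several intervals remain, group them into adjacent pairs $I<J$, leaving at most one unpaired, and treat all pairs in one round.

1. For $i\in I$ and $j\in J$, test $B_i\perp B_j\mid S_{ij}$, where
$$S_{ij}=\{l\le\max I:\ l\ne i,\ i\not\prec l\}\cup\{l\in J:\ l\prec j\}.$$
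2. Record $i\prec j$ for each dependence. Replace $I$ and $J$ by $I\cup J$, and close $\prec$ transitively.

**Algorithm 3: PLP** (for large $n$). Put
$$\lambda=\log\log n,\quad s=\lceil\lambda\rceil,\quad k=\lfloor(\log n)/\lambda^4\rfloor,\quad F=4RM^2(M^2+1)^{k+1}.$$

1. Cut $\mathbf Y$ into $\sigma=\lceil F\log n\rceil$ segments whose sizes differ by at most one.
2. Run GROW on all segments in parallel. Each run treats the labels of earlier segments as additional features.
3. Run MERGE and return $\mathcal G$.

For small $n$, run MERGE alone, with one label per segment.

## 4. Application to multi-label learning

### 4.1. Related work

Gasse et al. (2015) weakened faithfulness to the Composition property. The closest work is Gasse & Aussem (2016), which gives procedures with $O(n^2)$ pairwise tests under Intersection, under Composition, and under no assumption. The last of these builds its conditioning sets one answer at a time. Ryabko (2017) solves the unconditional problem, also sequentially, under the name of independence clustering.

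In the language of submodular functions, minimal label powersets are the connected components of $h$. They can be read from the partial order of Bixby et al. (1985), and MERGE is a divide-and-conquer computation of that order. A bound of $O(\log n)$ rounds and $O(n^2\log n)$ tests already follows from (3) by Borůvka's classical device of finding one edge out of every cell in each round. This is the natural benchmark for Theorem 1.

Recent results on components mainly count queries. Aprile & Ronco (2026) obtain $\Theta(n\log n)$ independence queries for matroids. Chakrabarty & Liao (2026) obtain $O(n)$ expected cut queries for hypergraphs, in polylogarithmically many rounds. Round lower bounds are known for submodular minimization (Balkanski & Singer, 2020; Chakrabarty et al., 2021), which is a different problem. We know of no published superconstant round lower bound for the present one under an arbitrary polynomial budget.

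Several of our tools are borrowed. Coloring by residues comes from Fredman et al. (1984), and we use it in the manner of color-coding (Alon et al., 1995). Revealing one layer of a random instance per round goes back to Karp et al. (1988). Our hard distributions use secret sharing along a tree (Benaloh & Leichter, 1988), with linear gates (Karchmer & Wigderson, 1993) and random codes as approximate thresholds (Chen et al., 2007).

### 4.2. Label powerset characterization

The first result makes no assumption on $p$.

**Theorem 1.** *For every distribution $p$, two labels belong to the same minimal label powerset if and only if they are connected in the graph returned by PLP. The algorithm is deterministic and uses at most*
$$\binom n2+O\!\left(\frac{n^2}{\log n}\right)\ \text{pairwise tests, in}\quad(1+o(1))\frac{\log n}{\log\log n}\ \text{rounds}.$$

A deterministic pairwise procedure needs at least $\binom n2$ tests. Indeed, run it on independent fair labels with constant $\mathbf X$. If it never tests the pair $Y_i,Y_j$, it receives the same answers when $Y_j$ is replaced by a copy of $Y_i$.

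The second result bounds the number of rounds from below.

**Theorem 2.** *Let $r,s,q$ be positive integers with*
$$n\ge\left(2^{8s+14}q\right)^{r-1+\lceil r/s\rceil}.$$
*Suppose a randomized $r$-round procedure returns the minimal label powersets with probability at least $2/3$, for every distribution of $n$ binary labels and one finite-valued feature. Then it uses at least $e^q/(36n)$ tests. This holds even if each test returns the exact conditional mutual information.*

Taking $r=s=1$ shows that a fixed list of tests, such as the one available under faithfulness, must have length $2^{\Omega(n)}$ in general. Letting $r$ grow gives the full trade-off.

**Corollary 3.** *As $n\to\infty$, uniformly in $Q\ge n^2$, the least number of rounds in which $Q$ tests identify the minimal label powersets of every distribution is*
$$(1+o(1))\frac{\log n}{\log\log Q}+O(1).$$
*The upper bound is attained by deterministic pairwise procedures. The lower bound holds for all procedures covered by Theorem 2.*

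All three statements are proved in the Appendix.

## 5. Discussion & practical applications

With polynomially many tests, giving up faithfulness raises the number of rounds from one to $(1+o(1))\log n/\log\log n$. The same is true of deciding whether two given labels share a minimal label powerset. Indeed, a procedure for that question can be repeated $O(\log n)$ times on every pair in parallel to recover the partition.

These results are asymptotic and assume error-free tests. They give no sample-size guarantee, the conditioning sets may be large, and we report no experiments. At realistic sizes the simplest option is MERGE alone, with one label per segment. It is correct for every distribution and uses exactly $\binom n2$ tests in $\lceil\log n\rceil$ rounds.

## 6. Conclusion & avenues for future research

We characterized the minimal label powersets of an arbitrary distribution by a graph whose construction is asymptotically optimal in both pairwise tests and rounds. We did not treat the Markov boundaries of the label powersets, which need not be unique in this generality. It would also be useful to know which classes of distributions, beyond those satisfying Intersection or Composition, allow a bounded number of rounds.

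## Appendix

### A. The upper bound

**Lemma 4.** *After a phase with parameter $s'$, every non-final cell contains at least $k^{s'}$ cells of $\mathcal P_0$.*

**Proof.** Suppose that, after the phase, a non-final cell $C$ contains fewer than $k^{s'}$ cells of $\mathcal P_0$. Then there are $t$ and a cell $T\in\mathcal P_t$ inside $C$ such that $T$ contains fewer than $k$ cells of $\mathcal P_{t-1}$. The set $T$ is not a label powerset. Otherwise it would equal the minimal label powerset containing $C$, and $C$ would be final.

Fewer than $k^s$ cells of $\mathcal P_{t-1}$ lie in $C$. The product of the pairwise distances between their numbers is less than $n^{k^{2s}}\le2^M$. Some prime $\pi$ among the first $M$ therefore does not divide it, and $\pi$ gives these cells distinct colors.

Since $T\not\perp\mathbf Y\setminus T\mid\emptyset$, equivalence (3) shows that $(t,T,\pi)$ has a witness $(A,B,S)$. Its test joins $A$ to $B$, so $B\subseteq C$.

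Let $c$ be the color of $B$. A cell of $\mathcal P_{t-1}$ in $C\setminus T$ lies in $S$ exactly when its color is less than $c$. Choosing $E$ among the colors of the cells in $T$, we obtain a context $W$ with $W\cap C=S\cap C$. In particular $W$ avoids $A\cup B$. Round $t$ left $A$ and $B$ in different cells, so $A\perp B\mid W$. On the other hand, $A\not\perp B\mid S$.

Hence at some move of Step 3 from $S$ to $W$, exactly one of $A\perp B\mid Z$ and $A\perp B\mid Z\cup D$ holds. The cell $D$ lies outside $C$, because $S$ and $W$ agree on $C$. As no edge leaves $C$, both tests for this move reported independence:
$$A\perp D\mid Z,\qquad A\perp D\mid Z\cup B.$$
By (2), each of $A\perp B\mid Z$ and $A\perp B\mid Z\cup D$ is then equivalent to $A\perp B\cup D\mid Z$. This is a contradiction. ∎

**Lemma 5.** *On $n'\le n$ labels, GROW returns the minimal label powersets in at most $R+2\lceil R/s\rceil$ rounds. It uses at most $Fn'^2$ pairwise tests, where $F=4RM^2(M^2+1)^{k+1}$ satisfies*
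$$\log F=O\big(k(s\log k+\log\log n)\big).$$

**Proof.** The cells of $\mathcal P_0$ inside a non-final cell are non-final. By Lemma 4 and induction over the phases, a non-final cell at the end would have at least $k^R\ge n$ labels. It would then be the whole label set, which is a label powerset. So all cells are final. The round count is immediate.

The $M$-th prime is at most $M^2$, so a partition has at most $L=M(M^2+1)^{k+1}$ contexts. Fix one of the $R$ rounds of Step 1, with index $t$ in its phase. That round uses at most $Ln'^2$ pairwise tests, and the corresponding part of Step 2 uses at most $Mn'^2$. For fixed $t$ and $\pi$, the cells $A$ of different witnesses are disjoint, so the corresponding part of Step 3 uses at most $2MLn'^2$. The total is at most $4RMLn'^2=Fn'^2$. Finally $R\le M$, so $\log F=O(k\log M)$. ∎

**Lemma 6.** *Starting from $\sigma$ segments as in Section 3.2, MERGE makes every cell final. It uses $\lceil\log\sigma\rceil$ rounds and at most $\binom n2$ pairwise tests.*

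**Proof.** Each pair of cells is tested at most once, and each round halves the number of intervals, rounding up. This gives both counts.

Write $[i]=\{1,\dots,i\}$ and define
$$\gamma(S)=h(S)-\sum_{i\in S}\big(h([i])-h([i-1])\big).$$
This function is submodular, and it is nonnegative because conditioning reduces entropy. Call $S$ *tight* if $\gamma(S)=0$. Tight sets are therefore closed under union and intersection, and every $[i]$ is tight.

Following Bixby et al. (1985), put $i\prec j$ if $i\ne j$ and every tight set containing $j$ contains $i$. This is a strict partial order, $i\prec j$ implies $i<j$, and the tight sets are exactly its down-sets. We show by induction that the relation computed on each interval is this order.

Initially, let $j$ belong to a segment and let $P$ be the union of the earlier segments. The independence assumption makes $P\cup\{j\}$ tight. Thus the order is empty within each segment.

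Now consider $i\in I$ and $j\in J$. If $i\prec l\prec j$ for some $l$, then recording $i\prec j$ would be correct. Suppose there is no such $l$, and let $S=S_{ij}$.

* The set $S$ is a down-set. Its first part is one. A predecessor of an element $l\prec j$ of its second part either lies in that part, or is at most $\max I$. In the latter case it is neither $i$ nor above $i$, since $i\not\prec l$.
* The set $S\cup\{i\}$ is a down-set, since every predecessor of $i$ lies in the first part.
* Every predecessor of $j$ other than $i$ lies in $S$. Hence $S\cup\{i,j\}$ is a down-set, and $S\cup\{j\}$ is one exactly when $i\not\prec j$.

The left side of (1) for this test therefore equals $\gamma(S\cup\{j\})$, which is positive exactly when $i\prec j$. So MERGE records only true relations, and records every covering relation from $I$ to $J$. A chain between two indices of an interval stays in that interval, so the transitive closure is correct.

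Every covering relation thus produces an edge of $\mathcal G$. At the end, each component $S$ and its complement are down-sets, hence tight. This gives $h(S)+h(\mathbf Y\setminus S)=h(\mathbf Y)$, so $S$ is a label powerset. ∎

**Proof of Theorem 1.** By Lemma 5, the cells of each segment are its minimal label powersets given $\mathbf X$ and the earlier segments. They satisfy the assumption of MERGE, so Lemma 6 gives the characterization.

With the parameters of PLP, both $\log F$ and $\log\sigma$ are $O((\log n)/\lambda^2)$. For large $n$, each segment therefore has at most $2n/\sigma$ labels. The runs of GROW use at most $2Fn^2/\sigma\le2n^2/\log n$ tests in total, and MERGE uses at most $\binom n2$. Since $\log k=(1-o(1))\lambda$, the number of rounds is at most
$$R+2\lceil R/s\rceil+\lceil\log\sigma\rceil=(1+o(1))\frac{\log n}{\lambda}.\qquad∎$$

### B. The lower bound

We place the labels at random on two trees, which may or may not share a secret bit. We then show that round $t$ reveals nothing above level $t$ of the trees.

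**The trees.** Fix $r,s,q,n$ as in Theorem 2. For $1\le\ell\le r$ and $j\ge0$, put
$$\kappa=16^s,\qquad m=56\kappa q,\qquad w_{\ell,j}=\tfrac1{16}\,\kappa^j(16\kappa)^{\ell-r}.$$
Then
$$w_{\ell,j+1}=\kappa w_{\ell,j},\qquad w_{\ell+1,j}=16\,w_{\ell,j+1}.\tag{4}$$
Let $J_\ell$ be the least $j$ with $w_{\ell,j}\ge1$. It is nonincreasing in $\ell$, and $J:=J_1=r-1+\lceil r/s\rceil\ge r$.

A node has a *kind* $(\ell,j,b)$, with $0<b<1$, and $\ell$ is its *level*. Nodes of level 0 are leaves. A node of kind $(\ell,j,b)$, with $\ell\ge1$ and $j\le J_\ell$, has the following children.

* It has one *main* child, of kind $(\ell-1,j,b)$.
* If $j<J_\ell$, put $w=w_{\ell,j}$ and $\Gamma_{\ell,j}=(w/m)\mathbb Z\cap(0,1)$. The node has one child of kind $(\ell,j+1,a)$ for each $a\in\Gamma_{\ell,j}$ with $w/4<|a-b|\le3\kappa w$. This child is *early* if $a<b$ and *late* if $a>b$.

Grow two trees from roots $u$ and $v$, of kinds $(r,0,1/4)$ and $(r,0,3/4)$. Add a top node $o$, of depth 0, with main child $u$ and late child $v$. A node of kind $(\ell,j,b)$ then has depth $1+r-\ell+j$.

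Each node has at most $6\kappa m+1\le C:=7\kappa m$ early or late children. At most $2\binom{i+j}{j}C^j$ nodes have a kind of the form $(r-i,j,\cdot)$. Summing over $i\le r$ and $j\le J$, the number of nodes, including $o$, is at most
$$8\cdot2^r(2C)^J\le(32C)^J\le(2^{8s+14}q)^J\le n.$$

**The decoration.** Assign distinct labels to the leaves uniformly at random. At each internal node $g\ne o$, with $e$ early children, independently choose vectors in $\mathbb F_2^{e+1}$ as follows.

* The early children and the main child receive the standard basis vectors.
* The late children receive independent uniform vectors.
* The *output vector* $f_g$ is the main child's vector plus an independent uniform element of the span of the early children's vectors.

At $o$, the output vector and both children's vectors equal $1\in\mathbb F_2$. We write $f_{g,c}$ for the vector of child $c$, and regard it as part of the decoration of $g$.

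Given $S\subseteq\mathbf Y$, a leaf is *open* if its label is in $S$. An internal node $g$ is *open* if $f_g$ is spanned by the vectors of its open children. All other nodes are *closed*.

An internal node is *quiet* if its main and early children are all open, or if its main and late children are all closed. A quiet node has the same state as its main child.

**Lemma 7.** *For each decoration there are set functions $\Phi_g$, indexed by the internal nodes, with the following properties.*

1. *$\Phi_g$ is determined by the decorated subtree at $g$, and $\Phi_g(S)=0$ whenever $g$ is quiet for $S$.*
2. *For $z\in\{0,1\}$, let*
$$\Psi_z(S)=2^{r+J+1}|S|+\sum_{g\ne o}2^{\operatorname{depth}(g)}\Phi_g(S)+z\,\Phi_o(S).$$
*There is a distribution $p_z$ of $n$ binary labels and one finite-valued feature in which every conditional mutual information can be computed from at most four values of $\Psi_z$. The rule for doing so depends neither on $z$ nor on the decoration.*
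3. *The minimal label powersets of $p_0$ and $p_1$ differ.*

**Proof.** To *share* a bit at an internal node $g$, draw $x$ uniformly subject to $\langle f_g,x\rangle$ being that bit. Then share $\langle f_{g,c},x\rangle$ at each child $c$, with fresh randomness. A leaf sets its label to the bit it receives. Labels not below the starting node are set to 0.

Let $\alpha_g(S)$ be the entropy of $S$ when a uniform bit is shared at $g$, and $\beta_g(S)$ its entropy when 0 is shared. We claim that:

* the entropy of $S$ is also $\beta_g(S)$ when 1 is shared;
* if $g$ is open, the labels in $S$ determine the bit;
* if $g$ is closed, their law does not depend on the bit.

This is clear for leaves. Assume it for the children of $g$. Then $S$ determines the bits of the open children, its law depends on $x$ only through those bits, and its entropy given $x$ is $\sum_c\beta_c(S)$. For uniform $x$, the bits of the open children determine $\langle f_g,x\rangle$ if $g$ is open, and are independent of it otherwise.

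Let $\rho$ be the rank of the open children's vectors, and let $\rho'+1$ be their rank together with $f_g$. The open children's bits have entropy $\rho$, and entropy $\rho'$ given either value of the shared bit. The claim follows, with
$$\alpha_g=\rho+\sum_c\beta_c,\qquad\beta_g=\rho'+\sum_c\beta_c.$$
In particular $\alpha_g-\beta_g=\mathbf 1[g\text{ open}]$, an identity that also holds at leaves.

Writing $d$ for the main child, define
$$\Phi_g=\alpha_g+\beta_g-\alpha_d-\beta_d-2\sum_{c\text{ early}}\alpha_c-2\sum_{c\text{ late}}\beta_c.\tag{5}$$
Substitution gives
$$\Phi_g=\rho+\rho'-\mathbf 1[d\text{ open}]-2\,\#\{\text{open early children}\}.$$
If the main and early children are all open, then $(\rho,\rho')=(e+1,e)$. If the main and late children are all closed, then $\rho$ and $\rho'$ both equal the number of open early children. In both cases $\Phi_g=0$, which proves part 1.

Expand $\Psi_z$ using (5). For an internal node $c\ne o$, the coefficients of $\alpha_c$ and $\beta_c$ are at least
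$$2^{\operatorname{depth}(c)}-2\cdot2^{\operatorname{depth}(c)-1}=0.$$
For a leaf $c$, we have $\beta_c=0$, and $\alpha_c(S)$ indicates whether its label is in $S$. Its coefficient from (5) is at least $-2^{r+J+1}$, which the first term of $\Psi_z$ compensates.

Thus $\Psi_z$ is a sum, with repetitions, of entropy functions of distributions on $\{0,1\}^n$. Pad the sum with point masses so that it has exactly $\Lambda$ terms, with $\Lambda$ independent of $z$ and of the decoration.

Let the single feature be $X=(I,U)$, uniform on $[\Lambda]\times\{0,1\}^n$. Given $X$, draw a vector from the $I$-th distribution and add $U$ modulo 2 to obtain $\mathbf Y$. Then
$$H(S)=|S|,\qquad H(S,X)=\log\Lambda+n+\Psi_z(S)/\Lambda.$$
A conditional mutual information is a signed sum of four such entropies, which proves part 2.

Finally, let $A$ be the set of labels below $u$. Each $\Phi_g$ with $g\ne o$ vanishes at $\emptyset$ and involves only labels in $A$ or only labels outside $A$. Also $\Phi_o=\mathbf 1[u\text{ closed},\ v\text{ open}]$. Hence
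$$\Psi_z(A)+\Psi_z(\mathbf Y\setminus A)-\Psi_z(\mathbf Y)=z.$$
So $A$ is a label powerset under $p_0$ and not under $p_1$. ∎

We say that level $\ell$ is *sharp* for $S$ if there are $\mu_0,\dots,\mu_{J_\ell}\in[0,1]$ such that

* **(S1)** every node of kind $(\ell,j,b)$ is open if $b\le\mu_j-w_{\ell,j}$, and closed if $b\ge\mu_j+w_{\ell,j}$;
* **(S2)** $|\mu_j-\mu_{j+1}|\le2w_{\ell,j+1}$ for $j<J_\ell$.

**Lemma 8.** *If level $\ell$ is sharp for $S$, then $o$ and all nodes of level greater than $\ell$ are quiet.*

**Proof.** Suppose first that $\ell<r$. We show by downward induction on $j$ that every node $g$ of kind $(\ell+1,j,b)$ is quiet. For $j=J_{\ell+1}$ it has only a main child, so this is immediate. For smaller $j$, by induction, each child of kind $(\ell+1,j+1,a)$ has the state of a node of kind $(\ell,j+1,a)$.

Write $\delta=w_{\ell,j+1}$. If the main child of $g$ is open, (S1) and (S2) give
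$$b<\mu_j+w_{\ell,j}\le\mu_{j+1}+3\delta.$$
By (4), each early child has $a<b-4\delta<\mu_{j+1}-\delta$, and is therefore open. Similarly, if the main child is closed, then $b>\mu_{j+1}-3\delta$. Each late child then has $a>\mu_{j+1}+\delta$ and is closed. So $g$ is quiet.

Every node of level $\ell+1$ thus has the state of its main child. Since $w_{\ell+1,j}\ge w_{\ell,j}$, level $\ell+1$ is sharp with the same numbers $\mu_j$. We can therefore continue up to level $r$.

When level $r$ is sharp and $v$ is open, we have $3/4<\mu_0+1/16$. Then $1/4\le\mu_0-1/16$, so $u$ is open. Hence $o$ is quiet. ∎

Let $\mathcal K_t$ be the set of pairs (kind, decorated subtree) over all nodes of levels $1,\dots,t$, with $\mathcal K_0=\emptyset$. It does not record where these subtrees are attached to higher levels.

**Lemma 9.** *Let $1\le t\le r$. Conditionally on $\mathcal K_{t-1}$, for any fixed $S$, level $t$ is sharp with probability at least $1-3ne^{-q}$.*

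**Proof.** Consider a node $g$ of kind $(t,j,b)$ with $j<J_t$. Let $\theta_a$ be the proportion of open nodes among all nodes of kind $(t,j+1,a)$, whenever this kind occurs. Define
$$D_g=\#\{\text{open late children}\}-\#\{\text{closed early children}\},$$
$$\bar D_g=\sum_{a\text{ late}}\theta_a-\sum_{a\text{ early}}(1-\theta_a).$$
We consider two events:

* **(a)** $|D_g-\bar D_g|\le m/4$;
* **(b)** $g$ is open if $D_g\ge m/4$, and closed if $D_g\le-m/4$.

*Probability of (a).* Independently for each $a$, permute uniformly the decorated subtrees at the nodes of kind $(t,j+1,a)$. These subtrees are disjoint, since their roots have equal depth. The operation preserves the law of the decoration, and leaves $\mathcal K_{t-1}$ and every $\theta_a$ unchanged.

The early and late children of $g$ have distinct kinds. Given the original decoration, their states after the permutations are therefore independent Bernoulli variables with means $\theta_a$. A sum of at most $C$ independent Bernoulli variables deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/C}$ (Hoeffding, 1963). So (a) fails with probability at most
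$$2\exp\left(-\frac{2(m/4)^2}{7\kappa m}\right)=2e^{-q}.$$

*Probability of (b).* Condition on everything except the vectors chosen at $g$. This fixes $\mathcal K_{t-1}$ and the states of the children. Say $x$ late children are open and $y$ early children are closed, so that $D_g=x-y$. Work modulo the open early children's vectors, in a space of dimension $y+1$.

The $x$ uniform late vectors fail to span this space with probability at most $2^{y+1-x}$. Thus $g$ is closed with probability at most $2^{1-D_g}$. On the other hand, the open children span at most $2^{x+1}$ vectors, while $f_g$ is independently uniform on a set of $2^y$ vectors. Thus $g$ is open with probability at most $2^{1+D_g}$. So (b) fails with probability at most $2^{1-m/4}\le e^{-q}$.

There are at most $n$ nodes. With probability at least $1-3ne^{-q}$, both events hold at every such $g$, and we assume this from now on.

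*Construction of the $\mu_j$.* Put $\mu_{J_t}=1/2$. Then (S1) is vacuous at $j=J_t$, because $w_{t,J_t}\ge1$. Now suppose that $\mu'=\mu_{j+1}$ has been constructed, and write
$$w=w_{t,j},\qquad w'=\kappa w,\qquad\eta=w/m,\qquad\Gamma=\Gamma_{t,j}.$$
For those $a\in\Gamma$ whose kind $(t,j+1,a)$ does not occur, set $\theta_a=\mathbf 1[a\le\mu']$. By (S1), $\theta_a=1$ for $a\le\mu'-w'$ and $\theta_a=0$ for $a\ge\mu'+w'$. Define
$$\mu_j=\eta\sum_{a\in\Gamma}\theta_a\in[0,1].$$
Counting grid points gives $\mu'-w'-\eta\le\mu_j\le\mu'+w'$, so (S2) holds. To check (S1) at a node $g$ of kind $(t,j,b)$, we distinguish three cases.

*Case 1: $b<\mu'-2w'$.* Here $b<\mu_j$, so it suffices to show that $g$ is open. All its early children are open. The interval $(b+w/4,\,b+w']$ lies in $(0,\mu'-w')$ and contains at least $m$ points of $\Gamma$. Each gives an open late child. Hence $D_g\ge m$, and $g$ is open by (b).

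*Case 2: $b>\mu'+2w'$.* Here $b>\mu_j$. All late children are closed, and the interval $[b-w',\,b-w/4)$ gives at least $m$ closed early children. Hence $g$ is closed by (b).

*Case 3: $|b-\mu'|\le2w'$.* Summing over all of $\Gamma$,
$$\sum_{a>b}\theta_a-\sum_{a\le b}(1-\theta_a)=\mu_j/\eta-\lfloor b/\eta\rfloor.$$
The terms with $|a-b|>3w'$ vanish. Deleting those with $|a-b|\le w/4$ leaves $\bar D_g$, and decreases each of the two sums by at most $m/4+1$. Therefore
$$\left|\bar D_g-(\mu_j-b)/\eta\right|\le m/4+2\le m/2.$$
By (a), $b\le\mu_j-w$ implies $D_g\ge m/4$, and $b\ge\mu_j+w$ implies $D_g\le-m/4$. Now (b) gives (S1). ∎

**Proof of Theorem 2.** Draw a random decoration and an independent uniform $z\in\{0,1\}$, and run the procedure on $p_z$. By fixing its random choices, we may assume that it is deterministic and succeeds with probability at least $2/3$ on this random input. Let $Q$ bound its number of tests. By Lemma 7, we may replace the tests by at most $4Q$ evaluations of $\Psi_z$, made in the same rounds.

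Consider a simulated run in which an evaluation at $S$ in round $t$ receives the answer
$$2^{r+J+1}|S|+\sum_{g:\ 1\le\operatorname{level}(g)\le t}2^{\operatorname{depth}(g)}\Phi_g(S).$$
We stop this run if the procedure becomes undefined or would exceed its budget. Since depth is determined by kind, the answer depends only on $S$ and $\mathcal K_t$. By induction, the sets submitted in round $t$ are determined by $\mathcal K_{t-1}$.

Call an evaluation in round $t$ *bad* if level $t$ is not sharp for its set. By Lemma 9, the expected number of bad evaluations is at most $12Qne^{-q}$.

If there are none, Lemmas 7 and 8 show that every simulated answer equals both $\Psi_0(S)$ and $\Psi_1(S)$. The true runs on $p_0$ and $p_1$ then coincide with the simulated run and return the same partition. By Lemma 7, that partition is wrong for at least one value of $z$. Hence
$$\tfrac23\le\tfrac12+6Qne^{-q},$$
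which gives $Q\ge e^q/(36n)$. ∎

**Proof of Corollary 3.** For the lower bound, take $q=\lceil\ln(36nQ)\rceil+1$ and $s=\lceil\sqrt{\log q}\,\rceil$. Then $Q<e^q/(36n)$, so a successful $r$-round procedure can exist only if the condition on $n$ in Theorem 2 fails. Since $r-1+\lceil r/s\rceil\le r(1+1/s)$, this gives
$$r>\frac{\log n}{(1+1/s)(\log q+8s+14)}=(1-o(1))\frac{\log n}{\log\log Q}.$$

For the upper bound, Theorem 1 covers $n^2\le Q\le n^3$. For $Q>n^3$, put $\lambda=\log\log Q$ and run GROW on all of $\mathbf Y$, with $s=\lceil\lambda\rceil$ and $k=\lfloor(\log Q)/\lambda^4\rfloor$. Lemma 5 gives $\log F=O((\log Q)/\lambda^2)$, so $Fn^2\le Q$ for large $n$. The number of rounds is at most
$$R+2\lceil R/s\rceil\le(1+o(1))\frac{\log n}{\lambda}+O(1).\qquad∎$$

## References

Alon, N., Yuster, R., & Zwick, U. (1995). Color-coding. *Journal of the ACM*, 42, 844–856.

Aprile, M., & Ronco, R. (2026). Matroid connectedness and component decomposition: Breaking the quadratic barrier. arXiv:2611.23624.

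Balkanski, E., & Singer, Y. (2020). A lower bound for parallel submodular minimization. In *STOC*.

Benaloh, J., & Leichter, J. (1988). Generalized secret sharing and monotone functions. In *CRYPTO*.

Bixby, R. E., Cunningham, W. H., & Topkis, D. M. (1985). The partial order of a polymatroid extreme point. *Mathematics of Operations Research*, 10, 367–378.

Chakrabarty, D., Chen, Y., & Khanna, S. (2021). A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474.

Chakrabarty, D., & Liao, H. (2026). Query complexity of hypergraph connectivity and learnability using CUT oracles. arXiv:2607.01216.

Chen, H., Cramer, R., Goldwasser, S., de Haan, R., & Vaikuntanathan, V. (2007). Secure computation from random error correcting codes. In *EUROCRYPT*.

Fredman, M. L., Komlós, J., & Szemerédi, E. (1984). Storing a sparse table with O(1) worst case access time. *Journal of the ACM*, 31, 538–544.

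Gasse, M., & Aussem, A. (2016). Identifying the irreducible disjoint factors of a multivariate probability distribution. In *Probabilistic Graphical Models*, PMLR 52, 183–194.

Gasse, M., Aussem, A., & Elghazel, H. (2014). A hybrid algorithm for Bayesian network structure learning with application to multi-label learning. *Expert Systems with Applications*, 41. arXiv:1506.05692.

Gasse, M., Aussem, A., & Elghazel, H. (2015). On the optimality of multi-label classification under subset zero-one loss for distributions satisfying the composition property. In *ICML*, PMLR 37, 2531–2539.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Karchmer, M., & Wigderson, A. (1993). On span programs. In *Structure in Complexity Theory*.

Karp, R. M., Upfal, E., & Wigderson, A. (1988). The complexity of parallel search. *Journal of Computer and System Sciences*, 36, 225–253.

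Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Ryabko, D. (2017). Independence clustering (without a matrix). arXiv:1703.06700.
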